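# Reentrant phase transitions and universality classes in repulsive edge-weighted exponential random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong penalty on a non-bipartite subgraph $H$ drives an unweighted exponential random graph into a multipartite state. We show that this is not universal among edge-weighted models. We consider weight distributions on $[0,1]$ with a regular tail at zero, described by an exponent $\gamma\in(0,1]$; uniform and Beta weights have $\gamma=1$. The penalty is taken large, and the edge parameter non-negative and small compared with it. Every non-bipartite $H$ has a critical exponent $\gamma_c\in(0,1)$. Below $\gamma_c$ symmetry is always broken. Above $\gamma_c$, increasing the penalty melts the ordered state across a first order transition, and the limiting graphon becomes exactly constant. For the triangle, $\gamma_c=\log2/\log3$ and we identify the ordered state exactly. For large cliques and $\gamma=1$ we find a cascade of first order transitions between Turán graphs with fewer and fewer classes. Without the tail assumption, we also determine the edge parameters at which no repulsive subgraph can break symmetry.

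## 1 Introduction

Exponential random graphs describe a network through a few subgraph densities, and graph limit theory reduces their behavior at large size to a variational problem. See Chatterjee and Diaconis [5], Radin and Yin [18], and Lubetzky and Zhao [14]. The framework was extended to weighted edges by Yin [19] and Bhamidi et al. [3], and to colored edges by Bhattacharya et al. [4]. DeMuse, Larcomb and Yin [8] asked which features of the near-degenerate regions, where the parameters are large, are independent of the edge-weight distribution $\mu$. They treated attractive models, in which the limiting graphon is always constant.

Non-constant structure requires repulsion. Let $\beta_1$ be the parameter of the edge density and $\beta_2<0$ that of a non-bipartite graph $H$. In the unweighted model a multipartite structure with $\chi(H)-1$ classes emerges as $\beta_2\to-\infty$ [5], and Aristoff and Radin [2] deduced a phase transition. Yin, Rinaldo and Fadnavis [20] and Mavi and Yin [15] studied the Turán graphs that appear in other directions. For the related sparse lower tail problem of Zhao [21], Chin [7] proved that there is a single first order transition, and Huang and Li [10] solved the triangle case, using a result of Kwan and Pham [12]. All of these works concern Bernoulli edges, where the strongest suppression of $H$ produces an ordered state.

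This paper takes up the universality question of [8] for repulsive models. The answer depends on how costly it is to make a weight very small. We measure this cost by an exponent $\gamma\in(0,1]$, under a regularity assumption stated in Section 3. The model example is $\mu([0,x])=\exp(-\alpha(\log 1/x)^\gamma)$. We work in a sector $0\le\beta_1\le\varepsilon|\beta_2|$ with $|\beta_2|$ large.

Our main result is that each non-bipartite $H$ has an exponent $\gamma_c\in(0,1)$ separating two universality classes. For $\gamma<\gamma_c$ symmetry is broken throughout the sector. For $\gamma>\gamma_c$, which always includes uniform and Beta weights, a first order transition curve $\beta_1\sim\text{const}\cdot(\log|\beta_2|)^\gamma$ crosses the sector, and on its more repulsive side the limiting graphon is constant. At a large fixed $\beta_1$, increasing the repulsion therefore first creates order and then destroys it. For the edge-triangle model with uniform weights, the order disappears at
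$$\beta_2=-(1+o(1))\,\frac{e^{6\beta_1-4}}{6\beta_1^3}.$$
A transition on this scale is invisible along the rays $\beta_1=\text{const}\cdot\beta_2$ that are normally used to study near-degeneracy.

The method is to view weights on a logarithmic scale. The variational problem then becomes a weighted Turán problem, related to those of Füredi and Kündgen [9] and Mubayi and Terry [17] but with a concave cost. To return to exact statements at finite parameters, we use a quantitative form of Zhao's logarithmic Jensen argument [21, Lemma 5.3].

Section 2 recalls the model and the facts we need about graph limits. Section 3 introduces the tail exponent and derives the basic estimates from Legendre duality. Section 4 establishes the phase transition for general $H$. Section 5 computes the critical constants for odd cycles, solves the edge-triangle model in the sector, and exhibits the cascade for cliques.

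## 2 Background

Throughout, $\mu$ is a probability measure on $[0,1]$ whose support contains $0$ and $1$, and $H$ is a finite simple graph with $v$ vertices and $p\ge2$ edges. A graphon is a symmetric measurable function $h:[0,1]^2\to[0,1]$. Its edge density is $\int h$, and its $H$-density is
$$t(H,h)=\int_{[0,1]^v}\prod_{ij\in E(H)}h(x_i,x_j)\,dx .$$
We identify graphons that differ by a measure preserving relabeling of $[0,1]$. The resulting space is compact in the cut distance, and $t(H,\cdot)$ is continuous on it [13]. Lebesgue measure is written $|\cdot|$.

The Turán graphon $T_k$ equals $0$ inside and $1$ between $k$ classes of equal measure. By Turán's theorem for graphons [13], $t(K_{k+1},h)=0$ implies $\int h\le1-1/k$, with equality only for $T_k$.

Let $\mathbb P_n$ be the law of the complete graph $G_n$ on $n$ vertices with iid edge weights of law $\mu$, and let $h^{G_n}$ be its step graphon. The edge-weighted exponential random graph has law
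$$\mathbb P_n^\beta(dG_n)=\exp\Big(n^2\Big(\beta_1\int h^{G_n}+\beta_2\,t(H,h^{G_n})-\psi_n^\beta\Big)\Big)\mathbb P_n(dG_n),$$
where $\psi_n^\beta$ is the normalization constant. Put
$$K(\theta)=\log\int e^{\theta x}\mu(dx),\qquad I(w)=\sup_\theta\,(\theta w-K(\theta)).$$

**Theorem 1** (Theorems 3.1 and 3.3 in [19], based on [6]). *The limit $\psi_\infty^\beta=\lim_n\psi_n^\beta$ exists, and*
$$\psi_\infty^\beta=\max_h\Big(\beta_1\int h+\beta_2\,t(H,h)-\frac12\int I(h)\Big).$$
*The cut distance from $h^{G_n}$ to the set of maximizers tends to $0$ in probability.*

We call the maximizers *optimal graphons*. If the only one is a constant, the model is asymptotically Erdős–Rényi in the sense of [8]. If none is constant, symmetry is broken.

Since $\int I(h)$ is lower semicontinuous, a limit of optimal graphons at converging parameters is optimal. The edge density of an optimal graphon is a subgradient of the convex function $\beta_1\mapsto\psi_\infty^\beta$. It is therefore non-decreasing in $\beta_1$, and a jump in it is a first order phase transition.

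We also use the compactness of the space of probability-graphons.

**Theorem 2** (Theorem 1.3 in [1]). *Let $\varphi_n$ be symmetric measurable functions from $[0,1]^2$ to a compact interval. After passing to a subsequence and relabeling, there is a symmetric measurable family $\nu_{xy}$ of probability measures such that, for every continuous $\xi$, the functions $\xi(\varphi_n)$ converge in cut norm to $(x,y)\mapsto\nu_{xy}(\xi)$.*

## 3 Legendre transform and the tail exponent

The map $K':\mathbb R\to(0,1)$ is an increasing bijection with inverse $I'$, and $I''(K'(\theta))=1/K''(\theta)$. Since $K''$ is the variance of a tilt of $\mu$, we have $0<K''\le1/4$. Also $K''(\theta)\to0$ and $K(\theta)/\theta\to1$ as $\theta\to\infty$.

From now on $\beta_2<0$. Set
$$\lambda=-2\beta_2,\qquad J(w)=I(w)-2\beta_1w+K(2\beta_1),\qquad \mathcal E(h)=\lambda\,t(H,h)+\int J(h).$$
Then $2\psi_\infty^\beta=K(2\beta_1)-\min\mathcal E$, and the optimal graphons are the minimizers of $\mathcal E$. The function $J$ is strictly convex and non-negative, and vanishes at $u_0=K'(2\beta_1)$. As $\beta_1\to\infty$,
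$$J(w)\ge2\beta_1(1-w-o(1))\quad\text{uniformly in }w.\tag{1}$$
Define
$$g(w)=-wJ'(w),\qquad R(w_0,w)=J(w)-J(w_0)+g(w_0)\log\frac w{w_0},\qquad Q(z)=\sqrt{1+z^2}-1 .$$
Thus $R$ is the deviation of $s\mapsto J(e^s)$ from a tangent line. The function $Q$ is even, convex and comparable to $\min(z^2,|z|)$. It satisfies $Q(Cz)\le C^2Q(z)$ for $C\ge1$, and $e^z-1-z\ge cQ(z)$ for an absolute $c>0$.

The letter $u$ always denotes the best constant graphon, that is, the minimizer of the strictly convex function $\lambda w^p+J(w)$. It is characterized by either of the equations
$$u=K'(2\beta_1-p\lambda u^{p-1}),\qquad g(u)=p\lambda u^p.\tag{2}$$

Let $t_i(x)$ be the integral defining $t(H,h)$ with $x_i=x$ held fixed. For an edge $ij$, let $t_{ij}(x,y)$ be that integral with $x_i=x$ and $x_j=y$ held fixed and the factor $h(x_i,x_j)$ omitted. Put
$$\Delta h(x,y)=\tfrac12\sum_{ij\in E(H)}\big(t_{ij}(x,y)+t_{ij}(y,x)\big)\in[0,p].$$
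The first identity below is the Euler–Lagrange equation of [5]. The second comes from reweighting vertices, as in [16] and [10].

**Lemma 1.** *An optimal graphon satisfies, almost everywhere,*
$$h=K'(2\beta_1-\lambda\Delta h),\tag{3}$$
$$\int J(h(x,y))\,dy+\frac\lambda2\sum_it_i(x)=\int J(h)+\frac v2\lambda\,t(H,h).\tag{4}$$
*If $\lambda p(p-1)<4$, then $h=u$.*

*Proof.* Let $h'$ be the right side of (3). By convexity of $J$,
$$0\le\mathcal E((1-\eta)h+\eta h')-\mathcal E(h)\le\eta\int\big(J(h')-J(h)+\lambda\Delta h\,(h'-h)\big)+O(\eta^2).$$
At each point $h'$ is the unique minimizer of $w\mapsto J(w)+\lambda\Delta h\,w$. Hence $h=h'$.

For (4), replace Lebesgue measure on $[0,1]$ by $(1+\eta\xi(x))dx$, where $\xi$ is bounded with mean zero. After a change of variable this gives another graphon, so the derivative of $\mathcal E$ at $\eta=0$ vanishes. The left side of (4) is therefore constant, and integrating identifies the constant.

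Finally, the right side of (3) is Lipschitz in $h$ for the supremum norm, with constant $\lambda p(p-1)/4$. When this is less than $1$, the only solution is $u$. ∎

For a symmetric function $\ell$ on $[0,1]^2$, write $\Sigma\ell=\sum_{ij\in E(H)}\ell(x_i,x_j)$, a function on $[0,1]^v$.

**Lemma 2.** *There are constants $C_H,c_H>0$ with the following properties.*

*(a) Every bounded symmetric $\ell$ satisfies $\int|\ell|\le C_H\int|\Sigma\ell|$ and $\int Q(\ell)\le C_H\int Q(\Sigma\ell)$.*

*(b) If $h=ue^\ell$ is optimal and $R(u,h)\ge-c_H\,g(u)\,Q(\ell)$ almost everywhere, then $h=u$.*

*Proof.* Let $12$ be an edge whose ends have degrees $d_1,d_2$, and put $\bar\ell(x)=\int\ell(x,y)dy$. For independent uniform $x_i$,
$$\mathbb E\,\Sigma\ell=p\int\ell,\qquad \mathbb E(\Sigma\ell\mid x_i)=d_i\bar\ell(x_i)+(p-d_i)\int\ell\quad(i=1,2),$$
$$\mathbb E(\Sigma\ell\mid x_1,x_2)=\ell(x_1,x_2)+(d_1-1)\bar\ell(x_1)+(d_2-1)\bar\ell(x_2)+(p-d_1-d_2+1)\int\ell .$$
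So $\ell(x_1,x_2)$ is a fixed linear combination of four conditional expectations of $\Sigma\ell$, and Jensen's inequality gives (a).

In (b), $\ell$ is bounded by (3). Equation (2) gives
$$\mathcal E(h)-\mathcal E(u)=\int R(u,h)+\frac{g(u)}p\int\big(e^{\Sigma\ell}-1-\Sigma\ell\big).$$
If $c_H$ is small enough, (a) shows that this is at least $c_Hg(u)\int Q(\ell)$. Optimality forces $\ell=0$. ∎

**Assumption.** There are $\alpha>0$ and $\gamma\in(0,1]$ such that
$$sK'(-s)\sim s^2K''(-s)\sim\alpha\gamma(\log s)^{\gamma-1}\qquad(s\to\infty).$$

We call $\gamma$ the *tail exponent*. Karamata's Abelian theorem supplies two families of examples.

- If $\mu([0,x])\sim cx^\alpha$ as $x\to0$, then $\int x^ke^{-sx}d\mu\sim c\alpha\Gamma(\alpha+k)s^{-\alpha-k}$, so the Assumption holds with $\gamma=1$. This covers Uniform$(0,1)$, with $\alpha=1$, and all Beta distributions.
- If $\mu([0,x])=\exp(-\alpha(\log1/x)^\gamma)$ with $\gamma<1$, then $\int e^{-sx}d\mu\sim\mu([0,1/s])$. For $k=1,2$ we have $\int x^ke^{-sx}d\mu\sim\alpha\gamma(\log s)^{\gamma-1}s^{-k}\mu([0,1/s])$. So the Assumption holds with these $\alpha$ and $\gamma$.

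Under the Assumption we use the scales
$$N=\alpha(\log\lambda)^\gamma,\qquad M=(\log\lambda)^{\gamma-1}.$$
A *cooling sequence* is a sequence of parameters with
$$\lambda\to\infty,\qquad0\le\beta_1=o(\lambda),\qquad 2\beta_1/N\to\kappa\in[0,\infty].$$
We suppress its index. Error terms along it are uniform in the vertex variables, outside null sets. For finite $\kappa$ put
$$f(z)=\kappa\,1_{\{z>0\}}+z^\gamma .$$

**Lemma 3.** *Under the Assumption, $K'(-s)=s^{-1+o(1)}$ as $s\to\infty$, and as $w\to0$,*
$$I(w)\sim\alpha(\log1/w)^\gamma,\qquad-wI'(w)\sim w^2I''(w)\sim\alpha\gamma(\log1/w)^{\gamma-1}.\tag{5}$$
*Along a cooling sequence the following hold.*

*(a) If $\kappa<\infty$, then $J(\lambda^{-z})/N\to f(z)$ uniformly on compact subsets of $(0,\infty)$.*

*(b) Fix $z>0$. Suppose $w_0$ and $w$ are both $\lambda^{-z+o(1)}$, and $\beta_1\max(w_0,w)=o(M)$. Then $g(w_0)\asymp M$ and $R(w_0,w)=o(M)\,Q(\log(w/w_0))$.*

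*Proof.* For $w=K'(-s)$ we have $\log(1/w)\sim\log s$. Duality gives $-wI'(w)=sK'(-s)$ and $w^2I''(w)=K'(-s)^2/K''(-s)$. This proves the estimates for the derivatives, and integration proves the one for $I$.

Part (a) follows because $K(2\beta_1)/N\to\kappa$.

In (b), between $\log w_0$ and $\log w$ the function $s\mapsto J(e^s)$ has first derivative $-(\alpha\gamma z^{\gamma-1}+o(1))M$ and second derivative $o(M)$, by (5). Its deviation from a tangent over a distance $\ell$ is therefore $o(M)\min(|\ell|,\ell^2)$. ∎

## 4 Maximization analysis

The main results of this section are Theorem 5 and Corollary 1. We begin with a question that does not need the Assumption: for which $\beta_1$ can repulsion break symmetry at all? Define
$$\beta_1^*=\frac12\inf_{\theta\in\mathbb R}\Big(\theta+\frac{K'(\theta)}{K''(\theta)}\Big)\in[-\infty,\infty).$$

**Theorem 3.** *If $\beta_1\le\beta_1^*$, then $u$ is the only optimal graphon for every $H$ and every $\beta_2<0$. If $\beta_1>\beta_1^*$, then for every sufficiently large clique $H$ there is a $\beta_2<0$ at which no optimal graphon is constant.*

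*Proof.* At $e^s=K'(\theta)$, the derivative of $J(e^s)$ is $(\theta-2\beta_1)K'(\theta)$. Its second derivative therefore has the sign of $\theta+K'(\theta)/K''(\theta)-2\beta_1$. If $\beta_1\le\beta_1^*$, then $J(e^s)$ is convex. So $R\ge0$ and Lemma 2(b) applies.

Otherwise choose $\theta$ at which this sign is negative, and put $w=K'(\theta)$. Then $\theta<2\beta_1$, so $g(w)>0$. For $H=K_m$ take $\lambda=g(w)/(pw^p)$, so that $u=w$ by (2). Fix $\eta>0$ with $ue^\eta<1$ and $J(ue^\eta)+J(ue^{-\eta})<2J(u)$. Let $\xi=\pm1$ on the two halves of $[0,1]$, and set
$$h(x,y)=u\exp\Big(-\eta\,\xi(x)\xi(y)-\frac\eta{m-1}\Big).$$
Since $\sum_{i<j}\xi(x_i)\xi(x_j)\ge-m/2$, we have $t(K_m,h)\le u^p$. For large $m$ we also have $\int J(h)<J(u)$, and so $\mathcal E(h)<\mathcal E(u)$. ∎

*Remark.* For Bernoulli weights $\beta_1^*=-\infty$. For Uniform$(0,1)$, the function $\theta K'(\theta)=\theta/(1-e^{-\theta})-1$ is increasing, and $\theta+K'/K''\to0$ as $\theta\to-\infty$. Hence $\beta_1^*=0$.

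**The Assumption is in force for the rest of the paper.**

**Definition.** A *cover* is a symmetric measurable $\varphi:[0,1]^2\to[0,1]$ with $\Sigma\varphi\ge1$ almost everywhere. For $0\le\kappa<\infty$, let $\tau$ be the infimum over covers of
$$\int f(\varphi)=\kappa\,|\{\varphi>0\}|+\int\varphi^\gamma .$$
A cover that attains $\tau$ is a *ground state* for $(\gamma,\kappa)$.

Reweighting the vertices preserves the property of being a cover. As in Lemma 1, every ground state therefore satisfies
$$\int f(\varphi(x,y))\,dy=\tau\quad\text{for almost every }x.\tag{6}$$

**Theorem 4.** *Let $h$ be optimal graphons along a cooling sequence with $\kappa<\infty$, and write $h=\lambda^{-\varphi_h}$. Then $\mathcal E(h)/N\to\tau$ and $\lambda t(H,h)=o(N)$. Along a subsequence and after relabeling, $\varphi_h$ converges in $L^1$ to a ground state $\varphi$. If $\kappa>0$, then also $h\to1_{\{\varphi=0\}}$ in $L^1$.*

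*Proof.* For any cover $\varphi$, the graphon $h'=u_0\lambda^{-\varphi}$ has $\lambda t(H,h')\le1$. By Lemma 3(a) and monotonicity of $J$ on $(0,u_0]$, the functions $J(h')/N$ are bounded and converge to $f(\varphi)$. Hence $\limsup\mathcal E(h)/N\le\tau$.

By (3), $h\ge K'(-p\lambda)$, so $0\le\varphi_h\le1+o(1)$. Apply Theorem 2 to $\varphi_h$, and let $\varphi(x,y)$ be the least point of the support of $\nu_{xy}$.

We check that $\varphi$ is a cover. Take positive rationals $c_{ij}$, indexed by the edges of $H$, with sum $c<1$. Put $\xi_{ij}(z)=(c_{ij}-z)_+$. Then
$$\int\prod_{ij}\xi_{ij}(\varphi_h(x_i,x_j))\le|\{\Sigma\varphi_h\le c\}|\le\lambda^c\,t(H,h)=O(N\lambda^{c-1})\to0 .$$
By the counting lemma, $\int\prod_{ij}\nu_{x_ix_j}(\xi_{ij})=0$. Thus the inequalities $\varphi(x_i,x_j)<c_{ij}$ hold simultaneously only on a null set, as required.

The function $f$ is an increasing limit of continuous functions. For any continuous $\xi\le f$, Lemma 3(a) and $J\ge0$ give $J(\lambda^{-z})/N\ge\xi(z)-o(1)$ uniformly on $[0,2]$. Hence, for every measurable $U\subset[0,1]^2$,
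$$\liminf\frac1N\int_UJ(h)\ge\int_U\nu_{xy}(f)\ge\int_Uf(\varphi).\tag{7}$$
For $U=[0,1]^2$ the right side is at least $\tau$, so equality holds throughout. Thus $\varphi$ is a ground state. Since the argument applies to every subsequence, $\mathcal E(h)/N\to\tau$ and $\lambda t(H,h)=o(N)$.

As $f$ is strictly increasing, equality also shows that $\nu_{xy}$ is the point mass at $\varphi(x,y)$. So $\varphi_h\to\varphi$ and $\varphi_h^2\to\varphi^2$ weakly, which gives convergence in $L^2$ and in $L^1$.

On $\{\varphi>0\}$ we now have $h\to0$ in measure. Applying (7) to this set shows that $\int_{\{\varphi=0\}}J(h)=o(N)$. If $\kappa>0$, then (1) gives $h\to1$ in measure on $\{\varphi=0\}$. ∎

Combining Theorem 4 with (4), for almost every $x$ and every vertex $i$ we obtain
$$\frac1N\int J(h(x,y))\,dy\le\tau+o(1),\qquad\lambda t_i(x)=O(N).\tag{8}$$
These bounds turn convergence on the logarithmic scale into an exact statement.

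**Proposition 1.** *In the setting of Theorem 4, suppose that $\varphi_h\to1/p$ in $L^1$. Then $h=u$ for all but finitely many terms of the sequence.*

*Proof.* Here $\tau=f(1/p)$. We first show that the rows $\varphi_h(x,\cdot)$ converge to $1/p$ in $L^1$, uniformly in $x$.

Fix $\eta>0$ and a vertex $i$ of degree $d\ge1$. Suppose $Y=\{y:\varphi_h(x,y)\le1/p-\eta\}$ has measure at least $\eta$. The placements of $H$ with $i$ at $x$ and all its neighbors in $Y$ have measure at least $\eta^d$. On all but $o(1)$ of them, each edge not containing $i$ has $\varphi_h\le1/p+\eta/(2p)$, and so $\Sigma\varphi_h\le1-\eta/2$. This gives $\lambda t_i(x)\ge(\eta^d-o(1))\lambda^{\eta/2}$, contrary to (8).

Thus each row is at least $1/p-o(1)$ outside a set of measure $o(1)$. The first bound in (8), Lemma 3(a) and strict monotonicity of $f$ then force the row to converge to $1/p$ in measure. It is bounded, so it converges in $L^1$.

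Jensen's inequality applied to $t_{ij}(x,y)$ now gives $\lambda\Delta h\ge\lambda^{1/p-o(1)}$. By (3) and Lemma 3, $h\le\lambda^{-1/p+o(1)}$. This in turn gives $\lambda\Delta h\le\lambda^{1/p+o(1)}$, and therefore $h=\lambda^{-1/p+o(1)}$ uniformly.

The right side of the first equation in (2) decreases in $u$, and equals $\lambda^{-1/p+o(1)}$ at $u=\lambda^{-1/p}$. Hence
$$u=\lambda^{-1/p+o(1)}\qquad\text{whenever }\beta_1=O(N).\tag{9}$$
Lemma 3(b) now verifies the hypothesis of Lemma 2(b). ∎

The constant $1/p$ is a ground state for $(1,0)$, because every cover has $\int\varphi\ge1/p$. Define
$$\gamma_c(H)=\inf\{\gamma\in(0,1]:\ 1/p\text{ is a ground state for }(\gamma,0)\},$$
and for $\gamma>\gamma_c(H)$,
$$\kappa_c(H,\gamma)=\sup\{\kappa\ge0:\ 1/p\text{ is a ground state for }(\gamma,\kappa)\}.$$

**Proposition 2.** *Let $H$ be non-bipartite. Then $\log2/\log p\le\gamma_c<1$. If $\gamma<\gamma_c$, no ground state is constant. If $\gamma>\gamma_c$, then:*

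*(a) for every $\kappa$, a ground state that is positive almost everywhere equals $1/p$;*

*(b) $0<\kappa_c\le1-2p^{-\gamma}$;*

*(c) $1/p$ is the only ground state for $\kappa<\kappa_c$, and no ground state is constant for $\kappa>\kappa_c$.*

*Proof.* A constant ground state must equal $1/p$. Every cover satisfies
$$\int f(\varphi)-f(1/p)=\int\varphi^\gamma-p^{-\gamma}-\kappa\,|\{\varphi=0\}|.\tag{10}$$
This is non-increasing in $\kappa$, which proves the assertion for $\gamma<\gamma_c$. Since $H$ is not bipartite, $1-T_2$ is a cover. Inserting it in (10) gives the lower bound on $\gamma_c$ and the upper bound on $\kappa_c$.

By Lemma 2(a), every cover satisfies
$$\int|\varphi-1/p|\le C_H\int(\Sigma\varphi-1)=C_H\,p\int(\varphi-1/p).$$
By concavity, for $z\in[0,1]$,
$$z^\gamma\ge p^{-\gamma}+\gamma p^{1-\gamma}(z-1/p)-\eta_\gamma|z-1/p|,$$
where $\eta_\gamma\to0$ as $\gamma\to1$; it suffices to check $z=0$ and $z=1$. These two inequalities give $\int\varphi^\gamma\ge p^{-\gamma}$ for $\gamma$ near $1$. Hence $\gamma_c<1$.

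Let $\gamma>\gamma_c$. For some $\gamma'<\gamma$, every cover satisfies
$$\Big(\int\varphi^\gamma\Big)^{1/\gamma}\ge\Big(\int\varphi^{\gamma'}\Big)^{1/\gamma'}\ge\frac1p,$$
and the first inequality is strict unless $\varphi$ is constant. So at $\kappa=0$, the expression (10) is positive for every cover other than $1/p$. This proves (a). It also proves (c), because (10) is affine in $\kappa$.

Suppose finally that $\kappa_c=0$. By Theorem 4, for each $\kappa>0$ the optimal graphons at $2\beta_1=\kappa N$ are non-constant when $\lambda$ is large. A diagonal choice gives a cooling sequence with $\kappa=0$ and non-constant optimal graphons. The only ground state for $\kappa=0$ is $1/p$, so this contradicts Theorem 4 and Proposition 1. ∎

For $\varepsilon>0$ consider the sector
$$S_\varepsilon=\{(\beta_1,\beta_2):\ \beta_2\le-1/\varepsilon,\ \ 0\le\beta_1\le\varepsilon|\beta_2|\}.$$
If a property fails somewhere in every $S_\varepsilon$, then it fails along a cooling sequence.

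**Theorem 5.** *Suppose $\mu$ satisfies the Assumption and $H$ is not bipartite. There is $\varepsilon>0$ such that the following hold in $S_\varepsilon$.*

*(i) If $\gamma<\gamma_c(H)$, no optimal graphon is constant.*

*(ii) If $\gamma>\gamma_c(H)$, there are $c>0$ and a function*
$$r(\beta_2)\sim\tfrac12\,\alpha\,\kappa_c(H,\gamma)\,(\log|\beta_2|)^\gamma\qquad(\beta_2\to-\infty)$$
*with the following properties. For $\beta_1<r(\beta_2)$, the only optimal graphon is the constant $u=|\beta_2|^{-1/p+o(1)}$. For $\beta_1>r(\beta_2)$, every optimal graphon is non-constant and has edge density at least $c$. The derivative $\partial\psi_\infty^\beta/\partial\beta_1$ jumps at $\beta_1=r(\beta_2)$.*

**Corollary 1.** *In case (ii), and in particular for uniform or Beta weights, fix a sufficiently large $\beta_1$. Then the model is asymptotically Erdős–Rényi for all $\beta_2<0$ near $0$ and for all sufficiently negative $\beta_2$, but symmetry is broken at some $\beta_2$ in between. The function $\beta_2\mapsto\psi_\infty^\beta$ fails to be analytic at two or more negative values.*

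*Proof of Theorem 5.* First consider a cooling sequence with $\kappa=\infty$. Test $\mathcal E$ on the graphon equal to $1/\lambda$ inside the two halves of $[0,1]$ and to $u_0$ between them. This gives
$$\min\mathcal E\le1+\tfrac12J(1/\lambda)\le(1+o(1))\beta_1.\tag{11}$$
An optimal constant would have $\lambda u^p=O(\beta_1)=o(\lambda)$, so $u\to0$. Then (1) would give $\mathcal E(u)\ge(2-o(1))\beta_1$, a contradiction. Thus optimal graphons are eventually non-constant.

By Theorem 4 and Proposition 2, the same holds for finite $\kappa$ if $\gamma<\gamma_c$, or if $\gamma>\gamma_c$ and $\kappa>\kappa_c$. This proves (i). If $\gamma>\gamma_c$ and $\kappa<\kappa_c$, then Proposition 1 shows that optimal graphons are eventually constant.

For (ii), consider the strip $0\le2\beta_1\le(\kappa_c+1)N$. We claim that for some $c>0$ and all large $\lambda$, each optimal graphon in the strip is constant or has edge density at least $c$. Otherwise there is a cooling sequence in the strip with non-constant optimal graphons whose edge densities tend to $0$. Let $\varphi$ be a limiting ground state. If $\kappa=0$, then $\varphi=1/p$. If $\kappa>0$, then $|\{\varphi=0\}|=0$ by Theorem 4, and again $\varphi=1/p$ by Proposition 2(a). Both cases contradict Proposition 1.

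Let $r(\beta_2)$ be the infimum of the $\beta_1\ge0$ at which some optimal graphon has edge density at least $c$. By (9), optimal constants in the strip are $o(1)$. The conclusions above for $\kappa<\kappa_c$ and $\kappa>\kappa_c$ therefore give $2r/N\to\kappa_c$.

Below $r$, the claim shows that every optimal graphon is constant. Above $r$, monotonicity shows that all edge densities are at least $c$. These graphons are non-constant: in the strip by (9), and beyond it by the case $\kappa_c<\kappa\le\infty$. At $r$ the edge density jumps from $o(1)$ to at least $c$. ∎

*Proof of Corollary 1.* Lemma 1 covers $\beta_2$ near $0$. Theorem 5 covers very negative $\beta_2$, since $r(\beta_2)\to\infty$. At $\beta_2=-\beta_1/\varepsilon$ we have $r(\beta_2)=O(\log\beta_1)<\beta_1$, so symmetry is broken.

By the implicit function theorem, $\mathcal E(u)$ is analytic in $\lambda>0$. The continuous function $\min\mathcal E$ agrees with it near both ends of the half-line, but not at this intermediate point. So $\min\mathcal E$ fails to be analytic somewhere on each side of that point. ∎

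## 5 Universal asymptotics

The constants in Theorem 5 depend on $\mu$ only through $\alpha$ and $\gamma$. We now compute them for odd cycles. The proof uses an entropy argument of the kind applied to homomorphism inequalities by Kopparty and Rossman [11].

**Proposition 3.** *Let $H$ be the cycle of odd length $p$. Then $\tau=\min\{f(1/p),f(1)/2\}$, and consequently*
$$\gamma_c=\frac{\log2}{\log p},\qquad\kappa_c=1-2p^{-\gamma}.$$
*For $p=3$, every ground state is $1/3$ or $1-T_2$.*

*Proof.* Let $\varphi$ be a cover and $0\le z<1/p$. We first show that
$$|\{\varphi\ge1-(p-1)z\}|\ge|\{\varphi\le z\}|.\tag{12}$$
Assume that $Z=\{\varphi\le z\}$ has positive measure. Let $X_0,\dots,X_{p-1}$ be the stationary Markov chain in which each $(X_i,X_{i+1})$ is uniform on $Z$. Its law is absolutely continuous, so the cover condition gives $\varphi(X_0,X_{p-1})\ge1-(p-1)z$ almost surely.

By data processing, the mutual information of $(X_0,X_{p-1})$ is at most that of $(X_0,X_1)$. The two pairs have the same marginals, whose densities are bounded. So the differential entropy of $(X_0,X_{p-1})$ is at least that of $(X_0,X_1)$, which is $\log|Z|$. A law concentrated on a set $U$ has entropy at most $\log|U|$, and (12) follows.

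Let $\varphi^*$ be the increasing rearrangement of $\varphi$ on $(0,1)$. Then
$$\int f(\varphi)=\int_0^{1/2}\big(f(\varphi^*(s))+f(\varphi^*(1-s))\big)\,ds.$$
Put $z=\varphi^*(s)$. If $z\ge1/p$, the integrand is at least $2f(1/p)$. Otherwise, by (12), it is at least $f(z)+f(1-(p-1)z)$ for almost every $s$. This equals $f(1)$ at $z=0$. For $0<z<1/p$ it strictly exceeds $\min\{f(1),2f(1/p)\}$, by strict concavity if $\gamma<1$ and by direct calculation if $\gamma=1$. The covers $1/p$ and $1-T_2$ attain the two bounds, which proves the formula for $\tau$.

Now let $p=3$, and let $\varphi\ne1/3$ be a ground state. Then $\varphi<1/3$ on a set of positive measure. Equality above forces $|\{\varphi=0\}|>0$ and $2\tau=f(1)$. In particular $\gamma<1$ or $\kappa>0$, and so for $z,z'\in[0,1]$,
$$z+z'\ge1\ \Longrightarrow\ f(z)+f(z')\ge f(1),\quad\text{with equality only if }\{z,z'\}=\{0,1\}.\tag{13}$$
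Take a typical pair $(x,y)$ with $\varphi(x,y)=0$. Then $\varphi(x,\cdot)+\varphi(y,\cdot)\ge1$. By (6) and (13), the zero sets $A$ and $B$ of these two rows partition $[0,1]$. The cover condition gives $\varphi=1$ on $A^2\cup B^2$. Since the total cost is $f(1)/2$, we conclude that $|A|=|B|=1/2$ and that $\varphi=0$ elsewhere. ∎

Write $B_{a,b}$ for the graphon equal to $a$ inside the two halves of $[0,1]$ and to $b$ between them.

**Theorem 6.** *Let $H$ be a triangle, and suppose $\mu$ satisfies the Assumption. For small $\varepsilon>0$, each point of $S_\varepsilon$ has at most one non-constant optimal graphon. It has the form $B_{a,b}$, where $a<b$ and*
$$a=K'\big(2\beta_1-\tfrac32\lambda(a^2+b^2)\big),\qquad b=K'(2\beta_1-3\lambda ab).\tag{14}$$

*(i) If $\gamma<\log2/\log3$, then $B_{a,b}$ is the only optimal graphon, and $\psi_\infty^\beta$ is analytic in the interior of $S_\varepsilon$.*

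*(ii) If $\gamma>\log2/\log3$, the optimal graphon is $u$ for $\beta_1<r(\beta_2)$ and $B_{a,b}$ for $\beta_1>r(\beta_2)$, where*
$$r(\beta_2)\sim\tfrac12\alpha\,(1-2\cdot3^{-\gamma})(\log|\beta_2|)^\gamma .$$
*Both are optimal on the curve $\beta_1=r(\beta_2)$. Off this curve, $\psi_\infty^\beta$ is analytic in the interior of $S_\varepsilon$.*

*For Uniform$(0,1)$ weights, the curve satisfies $\beta_2\sim-e^{6\beta_1-4}/(6\beta_1^3)$.*

*Proof.* Take non-constant optimal graphons $h$ along a cooling sequence, and pass to subsequences freely. If $\kappa<\infty$, then Theorem 4 and Propositions 1 and 3 give $\varphi_h\to1-T_2$. In all cases, therefore,
$$\text{either }\gamma<1\text{ and }M\to0,\qquad\text{or }\gamma=1,\ M=1\text{ and }\beta_1\ge c\log\lambda\text{ for some }c>0.\tag{15}$$

*Step 1: the candidate.* Put $b_0=K'(0)/2$. For a large constant $C$, the right sides of (14) map $[0,CM/\lambda]\times[b_0,1]$ into itself. Indeed, the first is at most $K'(-\lambda b_0^2)\le CM/\lambda$. The second is at least $K'(2\beta_1-3CM)$, which exceeds $b_0$ by (15).

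Brouwer's theorem gives a solution $(a,b)$, which we fix independently of $h$. Since $a\ge K'(-3\lambda)$, we have
$$a\asymp M/\lambda,\qquad b\ge b_0,\qquad\theta:=I'(b)=2\beta_1-O(M).\tag{16}$$
By convexity, $J(b)\le|J'(b)|\,(u_0-b)=O(M)$. Also $g(b)=O(M)$.

*Step 2: a partition.* We find a partition $[0,1]=A\cup B$ with $|A|=1/2+\delta$ and $\delta\to0$, such that
$$h=\lambda^{-1+o(1)}\text{ and }\beta_1h=o(M)\ \text{ on }A^2\cup B^2,\qquad h\ge\lambda^{-o(1)}\ \text{ on }A\times B.\tag{17}$$
Let $A_0,B_0$ be the classes of $T_2$.

Suppose $\kappa<\infty$. Take any sequence of points $x$ satisfying (8). Consider subsequential limits of the laws of $\varphi_h(x,\cdot)$ on $A_0$ and on $B_0$, and let $z,z'$ be the least points of their supports. Since $\varphi_h\to0$ on $A_0\times B_0$, the bound $\lambda t_1(x)=O(N)$ forces $z+z'\ge1$. The other bound in (8) shows, as in (7), that the means of $f$ under the two laws sum to at most $f(1)$. By (13), the laws are point masses at $0$ and $1$.

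So each row of $\varphi_h$ is within $o(1)$ in $L^1$ of $1_{A_0}$ or of $1_{B_0}$. Define $A$ and $B$ accordingly; then $|A\triangle A_0|\to0$. For a triangle, $\Delta h(x,y)=3\int h(x,s)h(y,s)ds$. Thus $\Delta h\ge\lambda^{-o(1)}$ on $A^2\cup B^2$, and (3) gives $h=\lambda^{-1+o(1)}$ there. It follows that $\lambda\Delta h\le\lambda^{o(1)}$ on $A\times B$, and (3) completes (17).

Suppose $\kappa=\infty$. By (11) and (1), $t(H,h)\to0$ and $\int h\ge1/2-o(1)$. Compactness and Turán's theorem give $h\to T_2$ after relabeling. The convergence holds in $L^1$, because $T_2$ takes only the values $0$ and $1$. Using (11) and (1) again, $\lambda t(H,h)=o(\beta_1)$.

Now (4) gives $\int h(x,y)dy\ge1/2-o(1)$ and $t_1(x)=o(1)$. The latter implies $\int_{A_0}h(x,\cdot)\int_{B_0}h(x,\cdot)=o(1)$. So each row of $h$ is within $o(1)$ of $1_{B_0}$ or of $1_{A_0}$, and we define $A$ and $B$ accordingly. On $A^2\cup B^2$ we have $\Delta h\ge3/2-o(1)$, hence $h\asymp M/\lambda$. On $A\times B$ we then have $\lambda\Delta h=O(M)$. Again (17) follows from (3).

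*Step 3: the cost of changing a weight between the classes.* We claim that, uniformly for $\lambda^{-o(1)}\le w<1$ and with $\ell=\log(w/b)$,
$$R(b,w)\ge\omega MQ(\ell),\qquad\text{where }\omega\to\infty.\tag{18}$$
We have $R(b,w)=D-g(b)(e^\ell-1-\ell)$, where
$$D=I(w)-I(b)-\theta(w-b)=I(w)+K(\theta)-\theta w.$$
Since $\ell\le\log(1/b_0)$, the subtracted term is $O(M)Q(\ell)$. It suffices to show that $D/(MQ(\ell))\to\infty$ along any convergent sequence of admissible $w\ne b$. There are four cases.

- If $\gamma<1$ and $w\not\to0$, then $D\ge2(w-b)^2\ge cQ(\ell)$, while $M\to0$.
- If $\gamma<1$ and $w\to0$, then $K(\theta)-\theta w\ge\theta(K'(0)-w)\ge-o(1)$. So $D\ge c(\log1/w)^\gamma$ by (5), while $Q(\ell)\le\log(1/w)=o(\log\lambda)$.
- If $\gamma=1$ and $w\to1$, then also $b\to1$. Since $I''\to\infty$ at $1$, we get $D/(w-b)^2\to\infty$.
- If $\gamma=1$ and $w\not\to1$, then $D\ge\theta(1-w-o(1))\ge c\log\lambda$, while $Q(\ell)=o(\log\lambda)$.

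This proves (18).

*Step 4: comparison.* Let $h_0$ equal $a$ on $A^2\cup B^2$ and $b$ elsewhere. By (5) and (16), $J(a)\ge(1-o(1))N$, and so
$$\mathcal E(h_0)-\mathcal E(B_{a,b})=\delta^2\big(2J(a)-2J(b)+3\lambda(a^3-ab^2)\big)\ge N\delta^2 .$$
Writing $h=h_0e^\ell$, we have the identity
$$\mathcal E(h)-\mathcal E(h_0)=\int R(h_0,h)+\int\big(\lambda h_0\Delta h_0-g(h_0)\big)\ell+\lambda\int\big(e^{\Sigma\ell}-1-\Sigma\ell\big)\prod_{ij}h_0(x_i,x_j).$$
Let $X_1$ and $X_2$ be the integrals of $Q(\ell)$ over $A^2\cup B^2$ and over its complement. Let $Y$ be the integral of $Q(\Sigma\ell)$ over the triples that meet both $A$ and $B$. The three terms are bounded as follows.

- The first is at least $-o(M)X_1+\omega MX_2$, by (17), Lemma 3(b) and (18).
- The second is $O(M|\delta|)\int|\ell|$, by (14) and (16).
- The third is at least $cMY$, because $\lambda ab^2\asymp M$.

For $x,y$ in one class and $s$ in the other, $\ell(x,y)=\Sigma\ell-\ell(x,s)-\ell(y,s)$. Hence $X_1\le C(Y+X_2)$. The first and third terms together are therefore at least $c'M\int Q(\ell)$, for some $c'>0$.

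Since $|\ell|\le Q(\ell)+\sqrt{2Q(\ell)}$, we have $|\delta\ell|\le(|\delta|+\eta)Q(\ell)+\delta^2/(2\eta)$ for any $\eta>0$. A small fixed $\eta$ gives
$$0\ge\mathcal E(h)-\mathcal E(B_{a,b})\ge\frac{c'}2M\int Q(\ell)+(N-O(M))\,\delta^2 .$$
As $M=o(N)$, this forces $\ell=0$ and $\delta=0$. So $h=B_{a,b}$. The statements about optimal graphons now follow from Theorem 5 and Proposition 3, taking limits from both sides to reach the curve.

*Step 5: analyticity.* Where the optimal graphon is unique, it depends continuously on $\beta$. The constant $u$ is a non-degenerate critical point of $\lambda w^p+J(w)$. The pair $(a,b)$ is a critical point of
$$2\mathcal E(B_{a,b})=J(a)+J(b)+\tfrac\lambda2(a^3+3ab^2),$$
whose Hessian determinant is at least $I''(a)I''(b)-9\lambda^2$. This is positive, because $I''(a)\asymp\lambda^2/M$ by (5) and $I''(b)/M\to\infty$ by (15). The analytic implicit function theorem applies in both cases.

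*Step 6: uniform weights.* Here $I(w)=-\log w-1+o(1)$ as $w\to0$, and $K(2\beta_1)=2\beta_1-\log(2\beta_1)+o(1)$. On the curve $\beta_1\asymp\log\lambda$. Equations (2) and (14) give $3\lambda u^3\to1$, $b\to1$ and $3\lambda a\to2$. Moreover $J(b)=O(u_0-b)\to0$. Hence
$$\mathcal E(u)=K(2\beta_1)+\tfrac13\log(3\lambda)-\tfrac23+o(1),\qquad\mathcal E(B_{a,b})=\tfrac12K(2\beta_1)+\tfrac12\log\tfrac{3\lambda}2+o(1).$$
Equating the two gives $3\lambda\sim e^{6\beta_1-4}/\beta_1^3$. ∎

For a triangle the order is lost in a single step. For a large clique it is lost in many steps, starting with one class at a time. Fix $m\ge7$, and put
$$j_0=\Big\lfloor\frac{m-1}6\Big\rfloor,\qquad\kappa_0=\infty,\qquad\kappa_j=\frac{m-2j-1}{j(j+1)}\quad(j\ge1).$$

**Theorem 7.** *Let $H=K_m$, and suppose the Assumption holds with $\gamma=1$. Let $1\le j\le j_0$. Along a cooling sequence with $\kappa_j<\kappa<\kappa_{j-1}$, the optimal graphons converge to $T_{m-j}$.*

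*For each $1\le j<j_0$ and all sufficiently negative $\beta_2$, there is a first order transition at a point*
$$\beta_1\sim\tfrac12\alpha\,\kappa_j\log|\beta_2|,$$
*where the edge density jumps from $1-\frac1{m-j-1}+o(1)$ to $1-\frac1{m-j}+o(1)$.*

*Proof.* Fix $\kappa\in(\kappa_{j_0},\infty)$. We show that the zero set of every ground state has indicator $T_{m-j}$, for some $j$ with $\kappa_j\le\kappa\le\kappa_{j-1}$.

*Step 1: an upper bound.* Let $1\le q<m$. Among $m$ points in $m-q$ classes, at least $q$ pairs share a class. So $(1-T_{m-q})/q$ is a cover. Its cost is $\kappa/\Gamma_q$, where
$$\Gamma_q=(m-q)\frac{\kappa q}{\kappa q+1}.$$
The difference $\Gamma_q-\Gamma_{q+1}$ has the sign of $\kappa-\kappa_q$. Hence $\Gamma=\max_q\Gamma_q$ is attained exactly at those $j\le j_0$ with $\kappa_j\le\kappa\le\kappa_{j-1}$. Since $\kappa>\kappa_{j_0}$,
$$\frac\kappa\tau\ge\Gamma\ge\Gamma_{j_0}>m-2j_0-1\ge\frac{2m-2}3.\tag{19}$$

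Let $\varphi$ be a ground state. Let $k<m$ be the largest integer such that $\{\varphi=0\}$ has positive $K_k$-density, and put $q=m-k$. Turán's theorem gives $\tau\ge\kappa/k$, so $q\le2j_0$ by (19). Thus $k-q\ge2j_0+1$. Since $\kappa>\kappa_{j_0}\ge4/(j_0+1)$, we obtain
$$\kappa(k-q)>1.\tag{20}$$

*Step 2: an extremal configuration.* Sample $n$ independent uniform points, and weight each pair by $\varphi$. Call two points *adjacent* if their weight is positive. With probability tending to $1$, the following hold:

- every $m$ points span weight at least $1$;
- the largest independent set has size $k$;
- the mean weight is $\int\varphi+o(1)$;
- the mean of $f(\varphi(x,\cdot))$ over the sample is $\tau+o(1)$ at every sample point $x$.

The last property follows from (6) and Hoeffding's inequality. Fix such a sample for each large $n$.

A *configuration* consists of $k$ disjoint clusters, each a single point or a pair, with at most $q$ pairs and no adjacency between different clusters. List the weights of its pairs as $w_1\le\dots\le w_q$, padding with $\infty$. Choose a configuration whose list is lexicographically least. The *value* of a pair is its weight, and the value of a single point is $w_q$.

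Let $y$ lie outside the configuration. It is adjacent to every point of some cluster $C$, since otherwise there is an independent set of size $k+1$. Say that $y$ is *attached* to $C$ if it has no other neighbor in the configuration.

If $y$ is attached to $C$, then $\varphi(x,y)$ is at least the value of $C$ for each $x\in C$. Otherwise replace $C$ by $\{x,y\}$, and delete a point from the heaviest pair if there are now too many pairs. This lowers the list.

Put
$$\sigma_C=\frac1{\kappa+\min(\text{value of }C,\ \kappa/2)}\ge\frac2{3\kappa},\qquad F(y)=\sum_C\frac{\sigma_C}{\#C}\sum_{x\in C}f(\varphi(x,y)).$$
If $y$ is attached, then $F(y)\ge1$ by the preceding paragraph. If not, it is adjacent to all of one cluster and at least half of another, so $F(y)\ge\frac32\kappa\min_C\sigma_C\ge1$. The average of $F$ is $(\tau+o(1))\sum_C\sigma_C$. Therefore
$$\sum_C\kappa\sigma_C\ge\frac\kappa\tau-o(1)\ge\Gamma-o(1).\tag{21}$$

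*Step 3: optimizing the weights.* At least $k-q+1$ clusters have value $w_q$. If $w_q>\kappa/2$, the left side of (21) is at most
$$q-1+\tfrac23(k-q+1)=\frac{m+k-1}3\le\frac{2m-2}3,$$
which contradicts (19) for large $n$. So $w_q\le\kappa/2$. The configuration then has $m$ points, which gives $\sum_iw_i\ge1$. The left side of (21) equals
$$\Phi(w)=\sum_{i<q}\frac\kappa{\kappa+w_i}+(k-q+1)\frac\kappa{\kappa+w_q}.$$

The function $\Phi$ is convex and strictly decreasing in each variable. The vertices of the simplex $\{0\le w_1\le\dots\le w_q,\ \sum w_i=1\}$ are the vectors $(0,\dots,0,1/d,\dots,1/d)$ with $1\le d\le q$. At these vertices,
$$\Phi=k-\frac{k-q+d}{\kappa d+1}.$$
By (20), this is strictly increasing in $d$. So on the compact set $\{0\le w_1\le\dots\le w_q\le1,\ \sum w_i\ge1\}$, the unique maximizer of $\Phi$ is $(1/q,\dots,1/q)$, with value $\Gamma_q$. Letting $n\to\infty$ in (21) yields
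$$\Gamma_q=\Gamma=\kappa/\tau,\qquad w_i\to1/q\quad(1\le i\le q).$$
In particular $q\le j_0$ and $\kappa_q\le\kappa\le\kappa_{q-1}$.

*Step 4: the zero set.* We have $\kappa q\ge\kappa_qq\ge4q/(q+1)\ge2$. The first inequality is strict if $q=j_0$, and the second is strict if $q<j_0$. So $\kappa q>2$, and every unattached point has
$$F(y)\ge\frac{3\kappa}{2(\kappa+1/q)}-o(1),$$
where the main term is a constant greater than $1$. Since $F\ge1$ and its average tends to $1$, all but $o(n)$ points are attached.

Two points attached to the same cluster have weight at least $w_1$. Otherwise they could replace that cluster and lower the list. There are $k$ clusters, so such pairs form at least a fraction $1/k-o(1)$ of all pairs. Hence $\int\varphi\ge1/(kq)$.

Since $\tau=(\kappa+1/q)/k$, it follows that $|\{\varphi>0\}|\le1/k$. The equality case of Turán's theorem gives $1_{\{\varphi=0\}}=T_k=T_{m-q}$.

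*Step 5: conclusion.* The convergence statement now follows from Theorem 4. For $j<j_0$, let $2\beta_1/N$ range over a small closed interval centered at $\kappa_j$. Uniformly on this interval, every optimal graphon is within $o(1)$ of $T_{m-j-1}$ or of $T_{m-j}$. The former occurs at the left end and the latter at the right end. The edge density is monotone in $\beta_1$, so it jumps between the two values. As the interval may be taken arbitrarily small, the jump occurs at $2\beta_1/N=\kappa_j+o(1)$. ∎

*Remark.* Together with the curve of Theorem 5, this gives at least $\lfloor(m-1)/6\rfloor$ first order transitions for $K_m$ with uniform weights. We have not determined the remaining stages of the cascade, the values of $\gamma_c$ and $\kappa_c$ beyond odd cycles, or the phase boundary at the borderline exponent $\gamma=\gamma_c$.
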